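\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal{G}}

\title{Screening Rules for Overlapping Group Lasso\\ That Use All Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Screening rules shrink a sparse regression problem before it is solved. For overlapping group lasso, the rule of Lee and Xing lets a tested group share its correlations only with the groups it contains. In this paper, we derive a rule that uses every overlapping group. Suppose the correlations in a set of features can be divided among the groups so that each carries at most a fraction $q<1$ of its weight. We prove that the coefficients then decay geometrically with the distance from the boundary of the set, at rate $(1+\sqrt{1-q^2})/(1-\sqrt{1-q^2})$. The bound does not depend on the design, the group sizes or the overlap pattern, and both its rate and its constant are optimal. If the groups crossing the boundary are left unused, it certifies exact zeros and contains the theorem of Lee and Xing. If they are used, the screening threshold grows by the number of groups per feature, and features are discarded with a certified error $\varepsilon$. Some error is unavoidable. On Gaussian designs with sliding-window groups, we show that no exact rule can discard a single feature, while the number of features kept by our rule grows only logarithmically in $1/\varepsilon$.
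\end{abstract}

\section{Introduction}

We study screening rules for overlapping group lasso,
\begin{equation}\label{eq:primal}
\min_{\beta}\;P(\beta)=\frac12\|y-X\beta\|^2+\lambda\,\Omega(\beta),
\qquad
\Omega(\beta)=\sum_{h\in\G}w_h\|\beta_h\|,\quad w_h=\sqrt{n_h}.
\end{equation}
Here $X\in\mathbb R^{N\times J}$ is the design, $y\in\mathbb R^N$ is the response, and $\lambda>0$. The groups $h\in\G$ cover $\{1,\dots,J\}$, have sizes $n_h$, and may overlap in any way. Particular choices of $\G$ give lasso, group lasso, sparse group lasso and tree lasso. The latent group lasso \cite{jacob} is a different penalty, which we do not treat.

Solvers for \eqref{eq:primal} \cite{yuan,bach} pass over the features many times, so it pays to remove features in advance. A screening rule is called exact, or safe, if it removes only features whose optimal coefficient is zero. Such rules include SAFE \cite{safe}, dual polytope projection (DPP) \cite{dpp}, Gap Safe \cite{gap}, Dynamic Sasvi \cite{sasvi} and RYU \cite{ryu}. They differ mainly in how they enclose the dual solution.

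Overlaps raise a separate difficulty, because the correlation of a feature with the residual is shared by several groups. Lee and Xing \cite{leexing} gave an exact rule for arbitrary $\G$, in which a tested group is helped by the groups it contains. Sharper rules are known for sparse group lasso \cite{tlfre,gap} and for trees \cite{mlfre}. Recently, Bai, Poon and Liang \cite{bai} introduced a certificate that divides each correlation among all the zero groups containing the feature. It depends on the support of the solution, which they estimate adaptively. The active set method of Jenatton, Audibert and Bach \cite{jenatton} uses a related division in its stopping criterion. Qi and Li \cite{qili} avoid the overlaps by changing the penalty.

Any certificate of exact zeros has two limitations. A group that contains a nonzero coefficient cannot help to certify a zero. Moreover, under heavy overlap the solution may have no zeros at all, although almost all of its coefficients are negligible.

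In this paper, we remove both limitations by bounding the size of the coefficients. A group that reaches outside the tested set may make the coefficients inside it nonzero, but we show that its effect shrinks by a fixed factor at each step inward. Our contributions are the following.
\begin{enumerate}
\item We prove a screening rule that uses all overlapping groups (Theorem~\ref{thm:main}). The main theorem of \cite{leexing} is a case in which our bound equals zero. If every feature lies in $\Delta$ groups and no group contains another, our threshold is up to $\Delta$ times theirs. In exchange, we keep a buffer of depth $O(\log(1/\varepsilon))$ and accept a certified error $\varepsilon$ in the objective (Theorem~\ref{thm:reduced}).
\item We give an algorithm with closed-form sweeps that needs no choice of tested set. It converges to the best bounds that its inputs allow (Theorem~\ref{thm:alg}).
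\item We show that the bound of Theorem~\ref{thm:main} is optimal, including its constant (Theorem~\ref{thm:sharp}). We also give a random model in which every exact rule keeps all $J$ features, while ours keeps only the signal features and the buffer (Theorem~\ref{thm:gauss}).
\end{enumerate}

Our proof tests the optimality conditions against an exponential weight. This idea is due to Agmon \cite{agmon}; see \cite{keller} for graphs. Exponential decay is also known for smooth optimization problems with graph structure \cite{shin}. In \eqref{eq:primal} the penalty is nonsmooth and the loss couples all features, and we obtain the decay from the penalty alone, through Kantorovich's inequality \cite{kantorovich}.

\paragraph{Notation}
The $j$-th column of $X$ is $x_j$, and $X_S$ consists of the columns in $S$. The vector $\beta_S$ is the restriction of $\beta$ to $S$, padded with zeros when needed. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. A ratio $0/0$ is read as $0$.

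\section{Background: Screening with Inclusive Groups}

Let $\beta^*$ be any solution of \eqref{eq:primal}. The dual solution $\theta^*=(y-X\beta^*)/\lambda$ is the projection of $y/\lambda$ onto the closed convex set $F=\{\theta:\theta^TXb\le\Omega(b)\text{ for all }b\}$. We call $v=X^T\theta^*$ the vector of correlations. The KKT condition $v\in\partial\Omega(\beta^*)$ reads
\begin{equation}\label{eq:kkt}
v=\sum_{h\in\G}w_hz^h,\qquad \operatorname{supp}z^h\subseteq h,\quad\|z^h\|\le1,\quad z^h=\frac{\beta^*_h}{\|\beta^*_h\|}\ \text{ if }\beta^*_h\ne0 .
\end{equation}
Multiplying the $j$-th coordinate by $\beta_j^*$ gives
\begin{equation}\label{eq:id}
v_j\beta^*_j=\sum_{h\ni j}w_h\frac{(\beta^*_j)^2}{\|\beta^*_h\|}.
\end{equation}
Summing over $j$, we get $\lambda\Omega(\beta^*)=\lambda v^T\beta^*=(y-X\beta^*)^TX\beta^*\le\|y\|^2/4$. Thus
\begin{equation}\label{eq:B}
\Omega(\beta^*)\le B:=\frac{\|y\|^2}{4\lambda}.
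\end{equation}

Screening starts from a ball that contains $\theta^*$, with center $c$ and radius $\rho$. Since projections are nonexpansive, a solution at $\lambda_0$ provides the DPP ball \cite{dpp}
\begin{equation}\label{eq:dpp}
c=\theta^*(\lambda_0),\qquad\rho=\|y\|\,\bigl|1/\lambda-1/\lambda_0\bigr| .
\end{equation}
With this ball, Theorem~1 of Lee and Xing \cite{leexing} states that $\beta^*_g=0$ for a group $g$ if
\begin{equation}\label{eq:lx}
\min_{\operatorname{supp}z^h\subseteq h,\ \|z^h\|\le1}\Bigl\|X_g^Tc-\sum_{h\in\G,\ h\subsetneq g}w_hz^h\Bigr\|<w_g-\rho\|X_g\|_F .
\end{equation}
If no group contains another, the sum is empty and the test gains nothing from the overlaps. Our results hold for any ball that contains $\theta^*$, so they can also be combined with the smaller balls of \cite{dpp,sasvi,ryu}.

\section{Screening with All Overlapping Groups}

The groups that only partly overlap $g$ cannot simply be added to the sum in \eqref{eq:lx}. Take $\G=\{\{1,2\},\{2\}\}$, $X=I$, $\lambda=1$ and $y=(2,3)$. Then $\beta^*=(1,1)$ and $v=(1,2)$. For $g=\{2\}$, the group $\{1,2\}$ could absorb $\sqrt2$ of $v_2$ and leave $2-\sqrt2<w_g$, yet $\beta_g^*\ne0$.\footnote{So the intermediate condition (3.12) of \cite{leexing}, which includes these groups, is not sufficient for $\beta_g^*=0$. Their Theorem~1 omits these groups and is correct, as the argument below confirms.}

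In \S\ref{sec:cond}, we determine what such a test does imply when $\theta^*$ is known. In \S\ref{sec:rule}, we replace $\theta^*$ by a ball and obtain screening rules. In \S\ref{sec:alg}, we give an algorithm.

\subsection{Screening Condition}\label{sec:cond}

Let $W$ be any set of features, which we call the \emph{window}. A group is \emph{interior} if it is contained in $W$, and \emph{crossing} if it meets both $W$ and its complement.

Join two features when some group contains both. The \emph{depth} $d(j)$ is the distance in this graph from $j$ to the complement of $W$, with $d(j)=\infty$ if there is no path. Put $d(h)=\min_{j\in h}d(j)$. A group $h$ is interior exactly when $d(h)\ge1$, and every feature of $h$ has depth $d(h)$ or $d(h)+1$.

Let $0<q<1$ and $s\ge0$. A \emph{$(q,s)$-split} of a vector $v$ on $W$ is a decomposition
\[
v_W=\sum_hv^h,\qquad\operatorname{supp}v^h\subseteq h\cap W,\qquad
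\|v^h\|\le\begin{cases}q\,w_h&\text{if $h$ is interior},\\ s\,w_h&\text{if $h$ is crossing}.\end{cases}
\]
For integers $R\ge1$, define
\begin{equation}\label{eq:kappa}
\kappa=\kappa(q)=\frac{1+\sqrt{1-q^2}}{1-\sqrt{1-q^2}},\qquad
\tau_R=\frac{s^2}{4(1-q)}\,\kappa^{1-R}.
\end{equation}
For example, $\kappa(0.5)>13.9$ and $\kappa(0.9)>2.5$. In general $\log\kappa\ge2\sqrt{1-q^2}$, so the exponent is at least of the order of the square root of the margin $1-q$.

\begin{lemma}\label{lem:decay}
Suppose that $v\in\partial\Omega(\beta)$ has a $(q,s)$-split on $W$. Then for every $R\ge1$,
\[
\sum_{d(h)\ge R}w_h\|\beta_h\|\le\tau_R\sum_{h\ \mathrm{crossing}}w_h\|\beta_h\| .
\]
If $s=0$, then $\beta_W=0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The lemma makes no reference to the loss, and its proof is valid for any positive weights $w_h$.

\subsection{Screening Rules}\label{sec:rule}

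To verify the hypothesis without knowing $\theta^*$, we divide both the center of the ball and its uncertainty among the groups. Choose vectors $u^h$ and $\pi^h$ supported on $h\cap W$ such that
\begin{equation}\label{eq:shares}
\sum_hu^h_j=x_j^Tc,\qquad\sum_h\pi_j^h=1\qquad(j\in W).
\end{equation}
The \emph{load} of a group $h$ is
\begin{equation}\label{eq:load}
\ell_h=\frac{\|u^h\|+\rho\,\|X\operatorname{diag}(\pi^h)\|}{w_h}.
\end{equation}
The following is our main result.

\begin{theorem}\label{thm:main}
Suppose that $\|\theta^*-c\|\le\rho$, and let $W$ be any window. Suppose that, for some choice in \eqref{eq:shares}, every interior group has load at most $q<1$ and every crossing group has load at most $s$. Then every solution of \eqref{eq:primal} satisfies, for all $R\ge1$,
\begin{equation}\label{eq:main}
\sum_{d(h)\ge R}w_h\|\beta^*_h\|\;\le\;\frac{s^2}{4(1-q)}\,\kappa(q)^{1-R}\sum_{h\ \mathrm{crossing}}w_h\|\beta^*_h\|\;\le\;\tau_RB .
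\end{equation}
If $s=0$, then $\beta^*_W=0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

We describe three ways to use the theorem.

\paragraph{The rule of Lee and Xing}
Suppose that \eqref{eq:lx} holds with minimizers $z^h$, and take $W=g$. For $h\subsetneq g$, put $u^h=(1-\eta)w_hz^h$ and $\pi^h=0$. Give the rest of $X_g^Tc$ to $u^g$, let $\pi^g=1$ on $g$, and give nothing to the crossing groups. For small $\eta>0$ all interior loads are below $1$, and $s=0$. So Theorem~\ref{thm:main} gives $\beta^*_g=0$, even if $\|X_g\|_F$ in \eqref{eq:lx} is replaced by $\|X_g\|$.

\paragraph{Independent tests}
To test a group $g$, let $W$ consist of the features at distance less than $R$ from $g$. Then $d(g)\ge R$, and \eqref{eq:main} bounds $\|\beta^*_g\|$. The test reads only $X_W$, so different groups can be tested in parallel. Minimizing the largest load over \eqref{eq:shares} is a convex problem.

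\paragraph{A single sweep}
Let $\Delta_j$ be the number of groups containing $j$, and put $\pi_j^h=1/\Delta_j$ and $u^h_j=x_j^Tc/\Delta_j$ for $j\in h$. Compute all loads, and let $W$ be the complement of the union of the groups with load above $q$. Restricting $u^h$ and $\pi^h$ to $W$ does not increase the loads, so Theorem~\ref{thm:main} applies with $s=q$. If $\Delta_j=\Delta$ for all $j$, the test for $h$ is
\begin{equation}\label{eq:sweep}
\|X_h^Tc\|+\rho\|X_h\|\le q\,\Delta\sqrt{n_h}.
\end{equation}
When no group contains another, the corresponding threshold in \eqref{eq:lx} is $\sqrt{n_h}$.

\medskip
For $s>0$ the rule is not exact, since the deep coefficients need not vanish. The next theorem bounds the cost of discarding them, and shows how to continue along a path of $\lambda$ values.

\begin{theorem}\label{thm:reduced}
\begin{enumerate}
\item[(a)] Let $D$ be a set of features with $\Omega(\beta_D^*)\le m$, and let $L=\max_{j\in D}\|x_j\|$. Then
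\[
\min_{\beta:\ \beta_D=0}P(\beta)-P(\beta^*)\le\tfrac12\bigl(\lambda m+L^2m^2\bigr).
\]
In particular, under the hypothesis of Theorem~\ref{thm:main}, discarding $D=\{j:d(j)>R\}$ raises the optimal value by at most $\varepsilon\|y\|^2$ whenever
\begin{equation}\label{eq:R}
\tau_R\le4\min\Bigl\{\varepsilon,\ \frac{\lambda\sqrt\varepsilon}{L\|y\|}\Bigr\}.
\end{equation}
\item[(b)] Suppose that the objective value of $\tilde\beta$ at $\lambda_0$ is within $e$ of the optimum. Then $\theta^*(\lambda)$ lies in the ball with
\[
c=\frac{y-X\tilde\beta}{\lambda_0},\qquad\rho=\|y\|\Bigl|\frac1\lambda-\frac1{\lambda_0}\Bigr|+\frac{\sqrt{2e}}{\lambda_0}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:reduced}.\end{proof}

The error in (a) is known before the reduced problem is solved, so it can be set below the tolerance of the solver. It is measured against the full problem at the current $\lambda$. Hence errors do not accumulate when (a) and (b) are alternated along a path.

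\subsection{Screening Algorithm}\label{sec:alg}

The equal shares in \eqref{eq:sweep} need not be the best ones. Algorithm~\ref{alg} avoids choosing a window or shares. It maintains an upper bound $b_j$ on each $|\beta_j^*|$ and tightens it using \eqref{eq:id}. For $b\ge0$, put
\[
H_j(b)=\Bigl(\sum_{h\ni j}\frac{w_h}{\|b_h\|}\Bigr)^{-1},
\]
with $H_j(b)=0$ if $b_h=0$ for some $h\ni j$. The same quantity appears in reweighted least squares solvers \cite{bach,chen}; here it is applied to bounds. Ren et al.\ \cite{ren} propagate bounds on dual variables to screen the generalized lasso.

\begin{algorithm}[h]
\KwIn{$X,y,\lambda,\G$, a ball $(c,\rho)$ containing $\theta^*$, a tolerance $m>0$, a number of sweeps $T$}
\KwOut{a set $D$ of features to discard}
$a_j\leftarrow|x_j^Tc|+\rho\|x_j\|$, \ $\omega_j\leftarrow\sum_{h\ni j}w_h$, \ $b_j^0\leftarrow B/\omega_j$ \ for all $j$\;
\For{$t=0$ \KwTo $T-1$}{
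$b_j^{t+1}\leftarrow\min\{b_j^t,\ a_jH_j(b^t)\}$ \ for all $j$\;}
$D\leftarrow\{j:\omega_jb^T_j\le m/J\}$\;
\caption{Screening with all overlapping groups}\label{alg}
\end{algorithm}

The design is read once. Each sweep then costs $O(\sum_hn_h)$ operations, which can be done in parallel.

\begin{theorem}\label{thm:alg}
\begin{enumerate}
\item[(a)] Every solution satisfies $|\beta_j^*|\le b_j^t$ for all $j$ and $t$. Hence $\Omega(\beta^*_D)\le m$ for every $T$.
\item[(b)] The limit $b^\infty$ of $b^t$ is the solution of a problem \eqref{eq:primal}, with the same groups, whose correlations satisfy $|v_j|\le a_j$. Hence no smaller bound on any coefficient follows from $|v|\le a$ and $|\beta^*|\le b^0$ alone.
\item[(c)] For every window on which $a$ has a $(q,s)$-split, and for all $R\ge1$ and $t\ge0$,
\begin{equation}\label{eq:rate}
\sum_{d(h)\ge R}w_h\|b^t_h\|\le\Bigl(e^{-(1-q)t/15}+\frac{s^2}{2(1-q)}\,\kappa\bigl(\tfrac{1+q}2\bigr)^{1-R}\Bigr)JB .
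\end{equation}
Such a split exists whenever the hypothesis of Theorem~\ref{thm:main} holds with the Frobenius norm in \eqref{eq:load}.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

If $d(j)>R$, then $\omega_jb_j^t$ is at most the left-hand side of \eqref{eq:rate}. So $j$ is discarded once the right-hand side is at most $m/J$. For fixed $q$ and $s$, this requires only $t$ and $R$ of order $\log(JB/m)$. The case $s=0$, $R=1$ shows that every group passing \eqref{eq:lx} is also discarded after finitely many sweeps.

\section{Screening Efficiency}

We now ask whether another rule could do better. We first consider worst-case groups, and then a random design.

\subsection{Worst-Case Groups}

\begin{theorem}\label{thm:sharp}
Let $0<q<1$, $0<s<2$, $R\ge1$ and $0<\eta<1$. There are a problem \eqref{eq:primal} with $X=I$ and a window for which the hypothesis of Theorem~\ref{thm:main} holds with $c=\theta^*$ and $\rho=0$, and
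\[
\sum_{d(h)\ge R}w_h\|\beta^*_h\|\ge(1-\eta)\,\tau_R\sum_{h\ \mathrm{crossing}}w_h\|\beta^*_h\|>0 .
\]
In this problem, for each $1\le k\le R$, there is a feature of depth $k$ whose removal raises the optimal value by at least $C\kappa^{-k}\|y\|^2$. The constant $C>0$ depends only on $q$ and $s$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

Thus the factor $\tau_R$ in the first inequality of \eqref{eq:main} cannot be lowered for any such $q$, $s$ and $R$. Also, any rule with error $\varepsilon\|y\|^2$ must, in the worst case, keep features down to depth $\log(1/\varepsilon)/\log\kappa-O(1)$. Up to an additive constant, this is the depth at which $\tau_R$ reaches $\varepsilon$.

\subsection{Random Designs}

Arrange the features on a cycle, and let $\G$ consist of all $J$ arcs of length $n$, where $n<J$ and $n\le N$. Fix a unit vector $y$ and an arc $A$ of signal features with $|A|\ge n$. Let the columns be independent, with
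\[
x_j\sim\mathcal N\bigl(\gamma_jy,\ I_N/N\bigr),\qquad
\gamma_j=\begin{cases}\Gamma/\sqrt N,&j\in A,\\0,&j\notin A,\end{cases}
\qquad\Gamma\ge17 .
\]
Let $\lambda_{\max}$ be the smallest $\lambda$ for which zero is a solution, and suppose that $k=\lfloor n/(4(\Gamma+2)^2)\rfloor\ge1$.

\begin{theorem}\label{thm:gauss}
Fix $\lambda>0$. With probability at least $1-4Je^{-k/4}$, we have $\lambda_{\max}\ge(\Gamma-1)/(2n\sqrt N)$, and the following hold.
\begin{enumerate}
\item[(a)] If $\lambda<\lambda_{\max}$, then all $J$ coefficients of every solution are nonzero.
\item[(b)] If also $1/\lambda-1/\lambda_{\max}\le n^{3/2}/12$, then Theorem~\ref{thm:main} applies to the complement of $A$ with $q=s=1/2$, using equal shares and the DPP ball at $\lambda_0=\lambda_{\max}$. For every $\varepsilon\in(0,1)$, the resulting rule raises the optimal value by at most $\varepsilon$ and keeps at most
\[
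|A|+2n\bigl(1+\lceil\log_{13}(N^{3/2}/\varepsilon)\rceil\bigr)
\]
features.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

On this event, both conditions on $\lambda$ hold if, for instance, $12n^{-3/2}\le\lambda<(\Gamma-1)/(2n\sqrt N)$. For fixed $\Gamma$, the number of features $J$ may be exponential in $n$. Part (a) rules out every exact rule, including \eqref{eq:lx} with any ball and the certificate of \cite{bai} evaluated at the solution itself. The bound in part (b) does not involve $J$. We have not optimized the constants.

\section{Conclusion}

We extended the screening theorem of Lee and Xing from inclusive groups to all overlapping groups. When the crossing groups are unused, the rule certifies exact zeros. When they are used, it certifies geometric decay with the optimal rate and constant, and it can discard almost all features in problems where no exact rule discards any. Our results are theoretical, and the speed-up on real data remains to be measured. It would also be useful to extend Theorem~\ref{thm:gauss}(b) along the whole regularization path, and to find a version of Algorithm~\ref{alg} that exploits spectral norms as Theorem~\ref{thm:main} does.

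\appendix

\section{Proofs of Lemma \ref{lem:decay} and Theorem \ref{thm:main}}\label{app:main}

We use Kantorovich's inequality in the following form. If $0<\mu\le\phi_j\le\kappa(q)\mu$ for all $j\in h$, then for every vector $z$,
\begin{equation}\label{eq:kant}
\sum_{j\in h}\phi_jz_j^2\ge q\,\|z_h\|\,\|\phi\circ z_h\| .
\end{equation}
Indeed, $(\phi_j-\mu)(\kappa\mu-\phi_j)\ge0$ gives $(1+\kappa)\mu\phi_j\ge\phi_j^2+\kappa\mu^2$. Therefore
\[
(1+\kappa)\mu\sum_{j\in h}\phi_jz_j^2\ge\|\phi\circ z_h\|^2+\kappa\mu^2\|z_h\|^2\ge2\sqrt\kappa\,\mu\,\|z_h\|\,\|\phi\circ z_h\| ,
\]
and $2\sqrt\kappa/(1+\kappa)=q$ by \eqref{eq:kappa}.

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Define
\begin{equation}\label{eq:phi}
\phi_j=\kappa^{\min\{d(j),R\}-1}\quad(j\in W),\qquad\phi_j=0\quad(j\notin W).
\end{equation}
Let $\sigma_h=q$ for interior groups and $\sigma_h=s$ for the others. Identity \eqref{eq:id} holds for any $v\in\partial\Omega(\beta)$. Combining it with the split and the Cauchy--Schwarz inequality, we get
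\[
\sum_hw_h\frac{\sum_{j\in h}\phi_j\beta_j^2}{\|\beta_h\|}
=\sum_j\phi_jv_j\beta_j
=\sum_h(v^h)^T(\phi\circ\beta_h)
\le\sum_h\sigma_hw_h\|\phi\circ\beta_h\| .
\]
That is, $\sum_hw_hQ_h\le0$, where
\[
Q_h=\frac{\sum_{j\in h}\phi_j\beta_j^2}{\|\beta_h\|}-\sigma_h\|\phi\circ\beta_h\| .
\]
We have $Q_h=0$ if $\beta_h=0$ or $h\cap W=\emptyset$. There are three other cases.
\begin{itemize}
\item If $h$ is crossing, every feature of $h\cap W$ has depth $1$, so $\phi=1$ there. With $x=\|\beta_{h\cap W}\|$, we get $Q_h=x^2/\|\beta_h\|-sx\ge-s^2\|\beta_h\|/4$.
\item If $1\le d(h)<R$, then $\phi$ is positive on $h$ and varies there by a factor of at most $\kappa$. So $Q_h\ge0$ by \eqref{eq:kant}.
\item If $d(h)\ge R$, then $\phi=\kappa^{R-1}$ on $h$. So $Q_h=(1-q)\kappa^{R-1}\|\beta_h\|$.
\end{itemize}
Summing gives
\[
(1-q)\kappa^{R-1}\sum_{d(h)\ge R}w_h\|\beta_h\|\le\frac{s^2}4\sum_{h\ \mathrm{crossing}}w_h\|\beta_h\| ,
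\]
which is the first claim.

If $s=0$, the case $R=1$ shows that all interior groups vanish. A feature $j\in W$ that lies in no interior group has $v_j=0$, so $\beta_j=0$ by \eqref{eq:id}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\theta^*=c+r$ with $\|r\|\le\rho$, and put $v^h=u^h+\operatorname{diag}(\pi^h)X^Tr$. By \eqref{eq:shares}, these vectors sum to $(X^T\theta^*)_W$. By \eqref{eq:load}, $\|v^h\|\le\ell_hw_h$. So they form a $(q,s)$-split, and the result follows from Lemma~\ref{lem:decay} and \eqref{eq:B}.
\end{proof}

\section{Proof of Theorem \ref{thm:reduced}}\label{app:reduced}

Expand the loss around $\beta^*$ and use $\Omega(\beta^*)=v^T\beta^*$. For every $\beta$, this gives
\begin{equation}\label{eq:excess}
P(\beta)-P(\beta^*)=\lambda\bigl(\Omega(\beta)-v^T\beta\bigr)+\tfrac12\|X(\beta-\beta^*)\|^2 .
\end{equation}

(a) Take $\beta=\beta^*-\beta^*_D$. For each $h$ with $\beta_h^*\neq0$, choose $\alpha_h\in[0,\pi/2]$ such that $\|\beta_h\|=\|\beta_h^*\|\cos\alpha_h$ and $\|\beta^*_{h\cap D}\|=\|\beta^*_h\|\sin\alpha_h$. On this interval, $\cos\alpha-\cos^2\alpha\le\cos\alpha\sin^2\alpha\le\frac12\sin\alpha$. So by \eqref{eq:id},
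\[
\Omega(\beta)-v^T\beta=\sum_{h:\,\beta_h^*\ne0}w_h\|\beta^*_h\|(\cos\alpha_h-\cos^2\alpha_h)\le\tfrac12\Omega(\beta^*_D).
\]
The groups cover all features and $w_h=\sqrt{n_h}$, so $\|X\beta_D^*\|\le L\|\beta_D^*\|_1\le L\,\Omega(\beta^*_D)$. The first claim now follows from \eqref{eq:excess}.

Every group that meets $\{j:d(j)>R\}$ has depth at least $R$. For this set we may therefore take $m=\tau_RB$, and the error is at most
\[
\|y\|^2\Bigl(\frac{\tau_R}8+\frac{L^2\|y\|^2\tau_R^2}{32\lambda^2}\Bigr).
\]
Under \eqref{eq:R}, each term in the parentheses is at most $\varepsilon/2$.

(b) The first term in \eqref{eq:excess} is nonnegative because $\theta^*\in F$. Applied at $\lambda_0$, this gives $\|X\tilde\beta-X\beta^*(\lambda_0)\|\le\sqrt{2e}$. Hence $\|c-\theta^*(\lambda_0)\|\le\sqrt{2e}/\lambda_0$, and the claim follows from \eqref{eq:dpp} and the triangle inequality. \qed

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

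Each $H_j$ is continuous and nondecreasing on the nonnegative orthant. Also, for every vector $z$,
\begin{equation}\label{eq:omega}
\max_j\omega_j|z_j|\le\Omega(z)\le\sum_j\omega_j|z_j| .
\end{equation}

(a) By \eqref{eq:B} and \eqref{eq:omega}, $|\beta^*|\le b^0$. Suppose that $|\beta^*|\le b^t$. If $\beta_j^*\ne0$, then \eqref{eq:id} gives $|\beta_j^*|=|v_j|H_j(|\beta^*|)\le a_jH_j(b^t)$. Hence $|\beta^*|\le b^{t+1}$. Finally, $\Omega(\beta^*_D)\le\sum_{j\in D}\omega_jb_j^T\le m$.

(b) The sequence $b^t$ is nonincreasing, so it has a limit $b\le b^0$. By continuity, $b_j\le a_jH_j(b)$. Let $v'=\sum_{h:\,b_h\ne0}w_hb_h/\|b_h\|$, which lies in $\partial\Omega(b)$. If $b_j>0$, then $0<v'_j=b_j/H_j(b)\le a_j$. Otherwise $v'_j=0$. For the design $I$ and the response $b+\lambda v'$, the unique solution is $b$ and the correlations are $v'$.

(c) Put $\bar q=(1+q)/2$, $\bar\kappa=\kappa(\bar q)$ and $\delta=\bar q-q=(1-q)/2$. Define $\phi$ by \eqref{eq:phi} with $\bar\kappa$ in place of $\kappa$. Let $\mu_h=\min_{j\in h}\phi_j$, and set
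\[
E_t=\sum_{h\ \mathrm{interior}}w_h\mu_h\|b^t_h\| .
\]
Write $b=b^t$ and $b'=b^{t+1}$. The inequality $b'_j\le a_jH_j(b)$ gives $\sum_{h\ni j}w_h(b'_j)^2/\|b_h\|\le a_jb'_j$. Multiply by $\phi_j$, sum over $j$, and use the split of $a$ as in Appendix~\ref{app:main}. We get $\sum_hw_hQ_h\le0$, where now
\[
Q_h=\frac{\sum_{j\in h}\phi_j(b'_j)^2}{\|b_h\|}-\sigma_h\|\phi\circ b'_h\| .
\]
For a crossing group, $Q_h\ge-s^2\|b_h\|/4$ as before. For an interior group with $b_h\ne0$, put $r_h=\|b'_h\|/\|b_h\|\le1$. Then \eqref{eq:kant} and $\mu_h\|b'_h\|\le\|\phi\circ b'_h\|\le\bar\kappa\mu_h\|b_h\|$ give
\[
Q_h\ge\|\phi\circ b_h'\|\bigl(\delta-\bar q(1-r_h)\bigr)
\ge\delta\mu_h\|b'_h\|-\bar q\bar\kappa\,\mu_h\bigl(\|b_h\|-\|b'_h\|\bigr).
\]
Since $\bar q\ge1/2$, we have $\bar q\bar\kappa=(1+\sqrt{1-\bar q^2})^2/\bar q\le7$. By \eqref{eq:omega}, $\Omega(b)\le\Omega(b^0)\le JB$. Summing over the groups, we obtain
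\[
\delta E_{t+1}\le7(E_t-E_{t+1})+s^2JB/4 .
\]
With $E_*=s^2JB/(4\delta)$, this reads $E_{t+1}-E_*\le\frac7{7+\delta}(E_t-E_*)$. Moreover $\frac7{7+\delta}=1-\frac{1-q}{15-q}\le e^{-(1-q)/15}$. Hence $E_t\le e^{-(1-q)t/15}E_0+E_*$. The left-hand side of \eqref{eq:rate} is at most $\bar\kappa^{1-R}E_t$, and $E_0\le\bar\kappa^{R-1}JB$. This proves \eqref{eq:rate}.

For the last claim, \eqref{eq:shares} gives $a_j\le\sum_h(|u_j^h|+\rho|\pi^h_j|\,\|x_j\|)$ for $j\in W$. As a vector in $j$, the $h$-th summand has norm at most $\|u^h\|+\rho\|X\operatorname{diag}(\pi^h)\|_F$. Scaling each coordinate down until equality holds gives a $(q,s)$-split of $a$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We first allow arbitrary weights and obtain equality. Choose $\alpha\in(0,\pi/4)$ with $\sin2\alpha=q$, and put $p=\cos2\alpha$. Then $\tan\alpha=\kappa^{-1/2}$.

Take the features $0,\dots,R$ and the window $W=\{1,\dots,R\}$. The groups are $h_k=\{k,k+1\}$ for $0\le k<R$, and $h_R=\{R\}$. Then $d(k)=d(h_k)=k$, and $h_0$ is the only crossing group. Define
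\[
\beta_0=\sqrt{1-s^2/4},\qquad\beta_k=\frac s2\tan^{k-1}\alpha\quad(1\le k\le R),
\]
and give $h_k$ the weight $w_k$, where
\[
w_0=1,\qquad w_k=\frac{\beta_k}{p\cos\alpha}\quad(1\le k<R),\qquad w_R=\frac{\beta_R}{1-q}.
\]
Let $z^k=\beta_{h_k}/\|\beta_{h_k}\|$ and $v=\sum_kw_kz^k\in\partial\Omega(\beta)$. Note that $\|\beta_{h_0}\|=1$, and that $z^k=(\cos\alpha,\sin\alpha)$ for $1\le k<R$.

Let $v^{h_0}$ equal $s$ on feature $1$. Let $v^{h_k}=qw_k(\sin\alpha,\cos\alpha)$ for $1\le k<R$, and let $v^{h_R}=qw_R$. These vectors have the norms allowed in a $(q,s)$-split. We have $q\sin\alpha-\cos\alpha=-p\cos\alpha$ and $q\cos\alpha-\sin\alpha=p\sin\alpha$. So, on $W$, the difference $v^{h_k}-w_kz^k$ equals
\begin{itemize}
\item $\beta_1$ on feature $1$, for $k=0$;
\item $(-\beta_k,\beta_{k+1})$ on features $(k,k+1)$, for $1\le k<R$;
\item $-\beta_R$ on feature $R$, for $k=R$.
\end{itemize}
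These differences sum to zero, so the vectors $v^{h_k}$ form a $(q,s)$-split of $v$. Moreover,
\[
w_R\|\beta_{h_R}\|=\frac{\beta_R^2}{1-q}=\tau_R\,w_0\|\beta_{h_0}\| .
\]

For $X=I$, $\lambda=1$ and $y=\beta+v$, the unique solution is $\beta$. By \eqref{eq:excess}, removing feature $k\ge1$ costs at least $\beta_k^2/2=s^2\kappa^{1-k}/8$. Also $\|y\|\le\sum_k(\beta_k+w_k)$, which is bounded in terms of $q$ and $s$ because the terms decay geometrically.

It remains to obtain weights of the form $\sqrt{n_h}$. Carry out the construction with $q'<q$ and $s'<s$. For large $M$, enlarge $h_k$ to size $n_k=\lceil Mw_k^2\rceil$ by adding features that belong to no other group and have coefficient zero. Put the new features of $h_1,\dots,h_R$ in $W$. The depths of the groups and of the original features do not change.

Take $\tilde v=\sum_k\sqrt{n_k}\,z^k$, $X=I$, $\lambda=M^{-1/2}$ and $y=\beta+\lambda\tilde v$. Then $\beta$ solves \eqref{eq:primal} with correlations $\tilde v$. The vectors $(\sqrt{n_k}/w_k)v^{h_k}$ sum to $\tilde v_W$ up to an error $o(\sqrt M)$ in each of the coordinates $1,\dots,R$. Assign the error in coordinate $k$ to $h_k$. Since $q'<q$, this gives a $(q,s)$-split for large $M$. As $M\to\infty$ and then $(q',s')\to(q,s)$, the coefficients, the response and the products $\lambda\sqrt{n_k}$ converge to those of the first construction. Both claims follow. \qed

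\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

We use three facts about a standard Gaussian vector $\zeta\in\mathbb R^l$ and a standard Gaussian $N\times n$ matrix $G$. The first two are the tail bounds \cite{davidson}
\[
\Pr(\|\zeta\|>\sqrt l+t)\le e^{-t^2/2},\qquad\Pr(\|G\|>\sqrt N+\sqrt n+t)\le e^{-t^2/2}\qquad(t\ge0).
\]
The third is that, for every fixed $\nu\in\mathbb R^l$,
\begin{equation}\label{eq:small}
\Pr(\|\zeta+\nu\|^2\le l/4)\le e^{3l/8}\,\mathbb E\,e^{-3\|\zeta+\nu\|^2/2}\le e^{3l/8}2^{-l}\le e^{-l/4}.
\end{equation}

\paragraph{The good event}
Let $Z$ have columns $x_j-\gamma_jy$, and put $\xi=\sqrt N Z^Ty$, a standard Gaussian vector. For a set $S$ of features, let $\theta^S=(y-X\beta^S)/\lambda$, where $\beta^S$ minimizes $P$ subject to $\beta_S=0$. The vector $\theta^S$ is unique and independent of $X_S$. If some solution of \eqref{eq:primal} vanishes on $S$, then $\theta^*=\theta^S$. Consider the following events:
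\begin{enumerate}
\item[(i)] $\|\xi_h\|\le2\sqrt n$ and $\|Z_h\|\le3$ for all groups $h$, and $\sum_{j\in A}\xi_j\ge-|A|$;
\item[(ii)] $\|X_S^T\theta^S\|>\frac12\sqrt{k/N}\,\|\theta^S\|$ for every arc $S$ of length $k$ with $\theta^S\ne0$;
\item[(iii)] $x_j^T\theta^{\{j\}}\ne0$ for every $j$ with $\theta^{\{j\}}\ne0$.
\end{enumerate}
Event (i) fails with probability at most $(2J+1)e^{-n/2}$. Conditioning on $\theta^S$ and applying \eqref{eq:small}, we see that (ii) fails with probability at most $Je^{-k/4}$. Event (iii) holds almost surely. The total failure probability is at most $4Je^{-k/4}$. From now on we assume (i)--(iii).

We have $\lambda_{\max}=\max_{b\ne0}y^TXb/\Omega(b)$. Each feature lies in $n$ groups, so $y^TXb=\frac1n\sum_h(X_h^Ty)^Tb_h$. By (i), $\|X_h^Ty\|\le(\Gamma+2)\sqrt{n/N}$, which bounds $\lambda_{\max}$ from above. For a lower bound, let $b$ be the indicator of $A$. Then $y^TXb\ge(\Gamma-1)|A|/\sqrt N$. At most $2|A|$ groups meet $A$, so $\Omega(b)\le2n|A|$. Thus
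\begin{equation}\label{eq:lmax}
\frac{\Gamma-1}{2n\sqrt N}\le\lambda_{\max}\le\frac{\Gamma+2}{n\sqrt N}.
\end{equation}

\paragraph{Part (a)}
Let $\lambda<\lambda_{\max}$, so that $\beta^*\ne0$. Since $y/\lambda_{\max}\in F$, the projection $\theta^*$ satisfies $\|y/\lambda-\theta^*\|\le1/\lambda-1/\lambda_{\max}$. Hence
\[
\|\theta^*\|\ge1/\lambda_{\max}\ge n\sqrt N/(\Gamma+2).
\]

Suppose that $\beta^*$ vanishes on some group. Sliding this arc backward, we find $i$ such that $\beta^*_{i-1}\ne0$ and $\beta^*$ vanishes on $S=\{i,\dots,i+k-1\}$. A group $h$ that meets $S$ either starts in $S$ or contains $i-1$. In the second case $\beta_h^*\ne0$, so $z^h$ in \eqref{eq:kkt} vanishes on $S$. Only $k$ groups start in $S$, and therefore $\|v_S\|\le k\sqrt n$. On the other hand $\theta^*=\theta^S$, so (ii) and the choice of $k$ give
\[
\|v_S\|>\frac{n\sqrt k}{2(\Gamma+2)}\ge k\sqrt n .
\]
This is a contradiction, so no group vanishes.

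If now $\beta_j^*=0$ for some $j$, then $v_j=0$ by \eqref{eq:kkt}, and $\theta^{\{j\}}=\theta^*\ne0$. This contradicts (iii).

\paragraph{Part (b)}
The ball has $c=y/\lambda_{\max}$ and $\rho\le n^{3/2}/12$. Let $W$ be the complement of $A$, on which $X$ and $Z$ agree. With equal shares $1/n$, (i) and \eqref{eq:lmax} give, for every group,
\[
\ell_h\le\frac{2\sqrt{n/N}/\lambda_{\max}+3\rho}{n^{3/2}}\le\frac4{\Gamma-1}+\frac14\le\frac12 .
\]
So Theorem~\ref{thm:main} applies with $q=s=1/2$, and $\tau_R\le13^{1-R}/8$.

Take $R=1+\lceil\log_{13}(N^{3/2}/\varepsilon)\rceil$, so that $\tau_R\le\varepsilon N^{-3/2}/8$. The discarded columns have norm at most $3$, and $1/\lambda\le n\sqrt N/8+n^{3/2}/12\le N^{3/2}/4$. Hence \eqref{eq:R} holds, and the optimal value rises by at most $\varepsilon$. At most $|A|+2nR$ features have depth at most $R$. \qed

\end{document}
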